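# Minimax Regret against Hölder-Smooth Logarithmic Losses over High-Dimensional $\ell_1$-Balls: A Threshold at 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyaguchi and Yamanishi showed that smoothness, without convexity, lets a Bayesian predictor attain regret $O(\sqrt{n\ln d})$ over a $d$-dimensional $\ell_1$-ball. We determine how far this assumption can be weakened. For every smoothness exponent $1<s\le2$, in the Euclidean norm and in the $\ell_1$-norm, we find the worst-case Bayesian and minimax regrets up to constant factors. For $s<2$, every prior loses a polynomial factor. In the Euclidean norm, other predictors lose nothing in the rate. In the $\ell_1$-norm, the rate survives exactly when $s>3/2$, and at $s=3/2$ the regret is of order $\sqrt{n\ln d\,\ln(n/\ln d)}$. If $\ell_1$-smoothness is only one-sided, no predictor improves on the Bayesian rate.

## 1 Introduction

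The minimax regret measures how hard it is to compete with a model when nothing is assumed about the data. In this paper, a *model* is a family of logarithmic losses $f_x:\mathbb R^d\to\mathbb R$, continuous in the parameter and measurable in the outcome $x$, with $\int e^{-f_x(\theta)}\nu(dx)\le1$ for all $\theta$. We compete with the ball $\mathcal H=\{\theta:\|\theta\|_1\le1\}$. Other fixed radii reduce to this one by rescaling. The minimax regret over $n$ outcomes is

$$
\mathrm{REG}^\star_n=\inf_Q\sup_{x^n}\Big\{-\ln Q(x^n)-\inf_{\theta\in\mathcal H}\sum_{i=1}^nf_{x_i}(\theta)\Big\}
=\ln\int\sup_{\theta\in\mathcal H}\prod_{i=1}^ne^{-f_{x_i}(\theta)}\,d\nu^n, \tag{1}
$$

where $Q$ ranges over sub-probability densities. The second expression is the Shtarkov complexity (Shtarkov, 1987).

Miyaguchi and Yamanishi (2018) introduced the envelope complexity to bound (1) in high dimensions. If every loss has a quadratic upper bound at each point, their spike-and-tails prior has regret $O(\sqrt{n\ln d})$. The normal location model shows that this rate is optimal. The same rate is familiar from online convex optimization, but their losses need not be convex. They list smoothness as a limitation and suggest that it might be removed.

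This raises two questions. **(Q1)** *How much smoothness does a Bayesian predictor need for the rate $\sqrt{n\ln d}$?* Every bound from the envelope complexity is the regret bound of some prior, so this question concerns the limits of the method. **(Q2)** *How much smoothness does an arbitrary predictor need?*

We replace the quadratic remainder by $\|\cdot\|^s$ with $1<s\le2$. We treat the Euclidean norm, as in the original theorem, and also the $\ell_1$-norm. The latter suits bounded features: logistic regression with features in $[-1,1]^d$ has smoothness constant $1/4$ in $\ell_1$, but up to $d/4$ in $\ell_2$.

Put $m=n/\ln d$. The table gives the order of the worst-case regret divided by $\ln d$, for $d\ge n^2$ and large $m$. The entry $m^{1/2}$ is the rate of Miyaguchi and Yamanishi.

| Predictors | Smoothness | Euclidean norm | $\ell_1$-norm |
|---|---|---|---|
| Bayesian | one- or two-sided | $m^{2/(2+s)}$ | $m^{1/s}$ |
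| all | one-sided | $m^{1/2}$ | $m^{1/s}$ |
| all | two-sided, $s>3/2$ | $m^{1/2}$ | $m^{1/2}$ |
| all | two-sided, $s=3/2$ | $m^{1/2}$ | $(m\ln m)^{1/2}$ |
| all | two-sided, $s<3/2$ | $m^{1/2}$ | $m^{2-s}$ |

Our contribution is to prove matching upper and lower bounds for every entry. In particular:

- For Bayesian predictors the exponent two cannot be lowered at all, even if the prior depends on the model and the horizon.
- For general predictors it can be lowered to any $s>1$ in the Euclidean norm. In the $\ell_1$-norm it can be lowered to any $s>3/2$ and no further, and this requires two-sided smoothness.

Section 2 defines the smoothness classes and answers (Q1). Section 3 develops bounds on the Shtarkov complexity that use no prior, and Section 4 applies them to (Q2). Section 5 compares the results with earlier work, and Section 6 concludes. The models behind the lower bounds are constructed in the appendices.

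## 2 Bayesian Minimax Regret under Hölder Smoothness

Fix $1<s\le2$, $q\in\{1,2\}$ and $L>0$, and let $q^*$ be the exponent dual to $q$. A function $f$ is *$(s,q)$-upper smooth* if for every $\theta$ there is a vector $g$ with

$$
f(\theta+v)\le f(\theta)+g^\top v+L\|v\|_q^s\qquad\text{whenever }\|v\|_q\le2.
$$

It is *$(s,q)$-smooth* if it is differentiable and, for every $\theta$,

$$
\|\nabla f(\theta+v)-\nabla f(\theta)\|_{q^*}\le L\|v\|_q^{s-1}\qquad\text{whenever }\|v\|_q\le2.
$$

If $f$ is smooth, then both $f$ and $-f$ are upper smooth. A model has one of these properties if all its losses do. Losses and gradients may be unbounded. Because $v$ is restricted to a bounded set, lowering $s$ or $q$ weakens each condition, up to a constant factor in $L$. The models of Miyaguchi and Yamanishi are $(2,2)$-upper smooth.

**Conventions.** Positive constants $c,C$ depend only on $s$ and $L$, and may change between lines. Upper bounds hold for all $d\ge2$ and $m\ge2$. Lower bounds, and hence statements with $\asymp$, also assume $d\ge n^2$ and $m\ge m_0(s,L)$. This forces $n$ and $d$ to be large. We write

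$$
a=s-1\ \text{ if }q=1,\qquad a=s/2\ \text{ if }q=2.
$$

We start with a form of Maurey's sampling argument (Pisier, 1981). For $s=2$ it appears in González, Guzmán and Paquette (2024, Lemma 3.1).

**Lemma 1 (Sparsification).** *Let $f$ be $(s,q)$-upper smooth. Let $V_1,\dots,V_k$ be independent, centered random vectors with finitely many values and $\|V_i\|_1\le2/k$. Then*

$$
\mathbb E f\Big(\theta+\sum_iV_i\Big)\le f(\theta)+4Lk^{-a}.
$$

*Proof.* For $q=1$, add the vectors one at a time. Each linear term has conditional mean zero, and the remainders total at most $kL(2/k)^s$. For $q=2$, add them all at once and use $\mathbb E\|\sum_iV_i\|_2^s\le(4/k)^{s/2}$. ∎

For each $\theta\in\mathcal H$, fix a distribution $\pi_\theta$ on $\{\pm e_1,\dots,\pm e_d\}$ with mean $\theta$. Let $Z_1,Z_2,\dots$ be independent draws from it, and put $U_k=k^{-1}\sum_{i\le k}Z_i$. Then $U_k$ lies in a fixed set $\mathcal N_k\subset\mathcal H$ of at most $(2d)^k$ points. Taking $V_i=(Z_i-\theta)/k$ in Lemma 1 gives, for every upper smooth model,

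$$
\min_{u\in\mathcal N_k}\sum_if_{x_i}(u)\le\inf_{\theta\in\mathcal H}\sum_if_{x_i}(\theta)+4Lnk^{-a}. \tag{2}
$$

Let $\mathrm{REG}_n^{\rm Bayes}$ be the infimum in (1) restricted to mixtures $Q=\int\prod_ie^{-f_{x_i}(\theta)}\pi(d\theta)$. The prior $\pi$ is any distribution on $\mathbb R^d$.

**Theorem 2 (Bayesian rate).** *Over $(s,q)$-smooth models, and also over $(s,q)$-upper smooth models,*

$$
\sup\mathrm{REG}_n^{\rm Bayes}\asymp m^{1/(1+a)}\ln d.
$$

*Proof.* By (2), the uniform prior on $\mathcal N_k$ has regret at most $k\ln(2d)+4Lnk^{-a}$. Take $k=\lceil m^{1/(1+a)}\rceil$. The lower bound is Lemma 10(ii). ∎

The exponent $1/(1+a)$ equals $1/2$ only when $s=2$. This answers (Q1).

## 3 Bounding the Shtarkov Complexity without a Prior

To do better than Theorem 2 we must leave the Bayesian class. We first bound the Shtarkov complexity by the expected maximum of a centered empirical process. We then evaluate this bound under $\ell_1$-smoothness.

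### 3.1 Poisson Representation

Let $P$ be a probability measure on the outcomes. Let $Y_1,Y_2,\dots$ be i.i.d. from $P$, and let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. For a positive integrable function $p$, define

$$
M(p)=\max_j\{\ln p(Y_j)-\ln\Gamma_j\}.
$$

The points $(Y_j,\Gamma_j/p(Y_j))$ form a Poisson process of intensity $p\,dP\otimes dt$. Hence the maximum is attained almost surely, $M(p)-\ln\int p\,dP$ is a standard Gumbel variable, and the maximizing $Y_j$ has density $p/\int p\,dP$. This is the sampling construction of Maddison, Tarlow and Minka (2014) and Li and El Gamal (2018). Let $M_1,\dots,M_n$ be independent copies of $M$.

**Lemma 3 (Poisson bound).** *Let $(p_\theta)_{\theta\in T}$ be a finite family of positive functions with finite integrals $\kappa_\theta=\int p_\theta\,dP$. Then*

$$
\ln\int\max_{\theta\in T}\prod_{i=1}^n\frac{p_\theta(x_i)}{\kappa_\theta}\,dP^n
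\le\mathbb E\max_{\theta\in T}\sum_{i=1}^n\big\{M_i(p_\theta)-\mathbb EM_i(p_\theta)\big\}.
$$

*Proof.* Neither side changes when $p_\theta$ is rescaled, so assume $\kappa_\theta=1$. Call the left side $S$. Factor the probability density $e^{-S}\max_\theta\prod_ip_\theta(x_i)$ into conditional densities $Q_i(\cdot\mid x^{i-1})$.

Recursively, let $X_i$ be the outcome that attains $M_i(Q_i)$, where $Q_i=Q_i(\cdot\mid X^{i-1})$. The same Poisson point is a candidate in the maximum defining $M_i(p_\theta)$. Therefore

$$
S=\max_\theta\sum_i\ln\frac{p_\theta(X_i)}{Q_i(X_i)}\le\max_\theta\sum_iM_i(p_\theta)-\sum_iM_i(Q_i).
$$

The density $Q_i$ is independent of the $i$th Poisson process. So $M_i(Q_i)$ is standard Gumbel, as is each $M_i(p_\theta)$. Taking expectations proves the claim. ∎

### 3.2 Lemmas for $\ell_1$-Smooth Models

For an $(s,1)$-smooth model, define the remainder and its Gaussian complexity by

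$$
r_x(\theta)=f_x(\theta)-f_x(0)-\nabla f_x(0)^\top\theta,\qquad
G_n=\sup_{x^n}\mathbb E\sup_{\theta\in\mathcal H}\sum_{i=1}^n\xi_ir_{x_i}(\theta),
$$

where $\xi$ is a standard normal vector. Each $r_x$ is $(s,1)$-smooth, and $|r_x(\theta)|\le L\|\theta\|_1^s$ for $\|\theta\|_1\le2$.

**Lemma 4 (Reduction to the remainder).** $\mathrm{REG}_n^\star\le C(G_n+\sqrt{n\ln d})$.

*Proof.* By continuity and monotone convergence, we may replace $\mathcal H$ in (1) by an arbitrary finite subset $T$.

We first discretize the linear part, which may be unbounded. Put

$$
p_{u,\theta}(x)=e^{-f_x(0)-\nabla f_x(0)^\top u-r_x(\theta)},\qquad\kappa(u,\theta)=\int p_{u,\theta}\,d\nu.
$$

Since $p_{u,\theta}=e^{-f_x(u)+r_x(u)-r_x(\theta)}$, we have $\kappa(\theta,\theta)\le1$, and $\kappa(u,\theta)\le e^{5L}$ for $\|u\|_1\le2$ and $\theta\in\mathcal H$.

For $u,v\in\mathcal H$, the inequality $t^2\le e^t+e^{-t}$ shows that the second derivative of $\kappa(\cdot,\theta)$ at $u$ in direction $v$ is at most $\kappa(u+v,\theta)+\kappa(u-v,\theta)\le2e^{5L}$. Add the vectors $(Z_i-\theta)/k$ to $\theta$ one at a time. The path stays in $\mathcal H$, so $\mathbb E\kappa(U_k,\theta)\le1+C/k$, and hence $\mathbb E\ln\kappa(U_k,\theta)\le C/k$. As $\ln p_{u,\theta}$ is affine in $u$,

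$$
\prod_ie^{-f_{x_i}(\theta)}\le e^{Cn/k}\max_{u\in\mathcal N_k}\prod_i\frac{p_{u,\theta}(x_i)}{\kappa(u,\theta)}.
$$

Take $k=\lceil\sqrt m\rceil$, so that $Cn/k+\ln|\mathcal N_k|\le C\sqrt{n\ln d}$. It remains to bound by $CG_n$ the Shtarkov complexity of the family $p_{u,\theta}/\kappa(u,\theta)$, $\theta\in T$, for each fixed $u$.

Apply Lemma 3 with $P\propto p_{u,0}\,\nu$ and $p_\theta(x)=e^{-r_x(\theta)}$. By Gaussian symmetrization, the resulting bound is at most

$$
\sqrt{2\pi}\;\mathbb E\max_{\theta\in T}\sum_i\xi_iM_i(p_\theta).
$$

Since $|r_x|\le L$ on $\mathcal H$, only points with $\Gamma_{ij}\le e^{2L}\Gamma_{i1}$ can attain $M_i(p_\theta)$. Their number $N_i$ has mean $e^{2L}$, and

$$
|M_i(p_\theta)-M_i(p_{\theta'})|^2\le\sum_{j\le N_i}|r_{Y_{ij}}(\theta)-r_{Y_{ij}}(\theta')|^2.
$$

Conditionally on the Poisson processes, the Sudakov–Fernique inequality bounds the expected maximum by $G_{N_1+\dots+N_n}$. The sequence $G_N$ is nondecreasing and subadditive, so $G_N\le(N/n+1)G_n$. The bound is therefore at most $\sqrt{2\pi}(e^{2L}+1)G_n$. ∎

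Define

$$
\psi_s(m)=\begin{cases}m^{1/2},&s>3/2,\\(m\ln m)^{1/2},&s=3/2,\\m^{2-s},&s<3/2.\end{cases}
$$

**Lemma 5 (Complexity of the remainder).** $G_n\le C\psi_s(m)\ln d$.

*Proof.* Fix $x^n$ and write $r=(r_{x_1},\dots,r_{x_n})$.

*Step 1: decomposition into levels.* Given signed basis vectors $z_1,\dots,z_{2k}$ with mean $\bar z$, let

$$
D_k(z)=r(\bar z)-\mathbb E_\sigma\,r\Big(\bar z+\frac1{2k}\sum_{j=1}^k\sigma_j(z_j-z_{k+j})\Big),
$$

where the $\sigma_j$ are independent uniform signs. Lemma 1, applied to $\pm r_{x_i}$, gives $\|D_k\|_\infty\le4Lk^{1-s}$.

The argument of the second term is the mean of $k$ vectors, one chosen from each pair $(z_j,z_{k+j})$. Thus $\mathbb ED_k(Z_1,\dots,Z_{2k})=\mathbb Er(U_{2k})-\mathbb Er(U_k)$. Let $K$ be the power of two in $(m/2,m]$. Telescoping and using Lemma 1 once more,

$$
r(\theta)=\mathbb Er(Z_1)+\sum_{k=1,2,4,\dots,K/2}\mathbb ED_k(Z_1,\dots,Z_{2k})+\mathrm{err}(\theta),\qquad\|\mathrm{err}(\theta)\|_\infty\le4LK^{1-s}. \tag{3}
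$$

The level-$k$ term lies in the convex hull of at most $(2d)^{2k}$ fixed vectors, each of Euclidean norm at most $4Lk^{1-s}\sqrt n$. The standard bound on a maximum of Gaussian variables gives

$$
G_n\le C\sqrt{n\ln d}\,\Big(1+\sum_kk^{3/2-s}\Big)+CnK^{1-s}.
$$

This proves the lemma for $s\ne3/2$. At $s=3/2$ it gives a factor $\ln m$, which we now reduce to $\sqrt{\ln m}$.

*Step 2: each level fluctuates less than its size.* Let $s=3/2$, and let $D$ be one coordinate of $D_k$. It is a symmetric function of $k$ pairs. Fix a configuration, and let $\Delta$ be the change in $D$ when one pair is changed from $\omega$ to $\omega'$.

The quantity $\Delta$ is a difference of two averages of terms $r_x(u+v')-r_x(u+v)$. Here $\|v\|_1,\|v'\|_1\le1/k$, and $u$ is the contribution of the other pairs. Altering at most $t$ of the other pairs moves $u$ by at most $2t/k$ in $\ell_1$. By smoothness, this changes $\Delta$ by at most $Ck^{-1}(t/k)^{1/2}$.

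Now set the given pair and $t-1$ others equal to $\omega$, and convert them to $\omega'$ one by one. By symmetry, each conversion changes $D$ by $\Delta$, up to the error just computed. The total change is at most $8Lk^{-1/2}$ in absolute value. With $t=\lceil k^{2/3}\rceil$ we obtain

$$
|\Delta|\le Ck^{-1/2}/t+Ck^{-3/2}t^{1/2}\le Ck^{-7/6}.
$$

The Efron–Stein inequality now gives, under every $\pi_\theta$,

$$
\operatorname{Var}D(Z_1,\dots,Z_{2k})\le Ck^{-4/3}. \tag{4}
$$

*Step 3: the levels share the entropy of one sample.* Let $\Theta$ maximize $\langle\xi,r(\theta)\rangle$ over an arbitrary finite subset of $\mathcal H$. Given $\xi$, draw $Z_1,Z_2,\dots$ independently from $\pi_\Theta$. Put $A=(Z_1,\dots,Z_{2k})$ and $A'=(Z_{2k+1},\dots,Z_{4k})$. In (3), level $k$ contributes $\mathbb E\langle\xi,D_k(A)\rangle$ to $\mathbb E\langle\xi,r(\Theta)\rangle$.

For any finitely valued random vector $V$, we have

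$$
\mathbb E\langle\xi,V\rangle\le\sqrt{2I(\xi;V)\,\mathbb E\|V\|_2^2}, \tag{5}
$$

where $I$ is mutual information (compare Russo and Zou, 2016). To see this, apply the Donsker–Varadhan inequality to $\lambda\langle\xi,V\rangle-\lambda^2\|V\|_2^2/2$ and optimize over $\lambda$.

Draw $W$ from the conditional law of $A'$ given $A$, conditionally independently of $\xi$. Then $(A,W)$ has the same law as $(A,A')$, and

$$
I(\xi;W)\le I(A;A')=:I_k,\qquad I(\xi;A,W)=I(\xi;A)\le2k\ln(2d).
$$

Given $\Theta$, the blocks $A$ and $A'$ are i.i.d. So (4) yields $\mathbb E\|D_k(A)-D_k(W)\|_2^2\le Cnk^{-4/3}$. Applying (5) separately to $D_k(W)$ and to $D_k(A)-D_k(W)$ gives

$$
\mathbb E\langle\xi,D_k(A)\rangle\le C\sqrt{nI_k/k}+Ck^{-1/6}\sqrt{n\ln d}.
$$

The second terms sum to at most $C\sqrt{n\ln d}$. For the first terms, let $H_j$ be the entropy of $(Z_1,\dots,Z_j)$. By exchangeability,

$$
\frac{I_k}{4k}=\frac{H_{2k}}{2k}-\frac{H_{4k}}{4k}.
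$$

This telescopes over powers of two, so $\sum_kI_k/k\le4\ln(2d)$. There are at most $\log_2m$ levels. By Cauchy–Schwarz, the first terms sum to at most $C\sqrt{n\ln d\,\ln m}$. The first and last terms of (3) contribute at most $C\sqrt{n\ln d}$, as in Step 1. ∎

**Summary.** Lemma 3 turns the Shtarkov complexity into an empirical process. Under $\ell_1$-smoothness, this process is controlled by levels of size $k^{1-s}$ and description length of order $k\ln d$. Their contributions are summable when $s>3/2$.

## 4 Minimax Rates for High-Dimensional Prediction

### 4.1 Euclidean Smoothness

We use two results from Talagrand (2014, Theorems 2.2.23 and 2.4.1). Let $T\subset\mathbb R^d$ be finite, and let $\gamma_1,\gamma_2$ be its generic chaining functionals for the Euclidean distance. Suppose that a centered process satisfies, with $\delta=\|\theta-\theta'\|_2$ and for all $t>0$,

$$
\Pr(|X_\theta-X_{\theta'}|\ge t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{n\delta^2},\frac t\delta\Big\}\Big). \tag{6}
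$$

The first result states that $\mathbb E\max_TX_\theta\le C(\sqrt n\,\gamma_2+\gamma_1)$. The second states that $\gamma_2\le C\,\mathbb E\max_T\xi^\top\theta$ for a standard normal $\xi\in\mathbb R^d$.

An admissible sequence of partitions may switch to singletons as soon as $2^{2^j}\ge|T|$, so $\gamma_1\le C\sqrt{\ln|T|}\,\gamma_2$. Consequently,

$$
T\subset\mathcal H,\ \ |T|\le e^n\quad\Longrightarrow\quad\mathbb E\max_TX_\theta\le C\sqrt{n\ln d}. \tag{7}
$$

**Theorem 6 (Every exponent above one suffices).** *For $1<s\le2$, over $(s,2)$-upper smooth models and also over $(s,2)$-smooth models,*

$$
\sup\mathrm{REG}_n^\star\asymp\sqrt{n\ln d}.
$$

*Proof.* The lower bound is Lemma 10(i). For the upper bound, we may take $\nu$ to be a probability measure. Indeed, reweighting it in proportion to $e^{-f_x(0)}$ changes each loss by a term that does not depend on $\theta$. Put $p_\theta(x)=e^{-f_x(\theta)}$ and $\kappa_\theta=\int p_\theta\,d\nu\le1$.

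Let $k=\lfloor m/2\rfloor$, so that $|\mathcal N_k|\le e^n$. By (2), restricting the comparator to $\mathcal N_k$ costs at most $Cnk^{-1/2}\le C\sqrt{n\ln d}$. The points of $\mathcal N_k$ with $\kappa_\theta<1/e$ contribute at most $|\mathcal N_k|e^{-n}\le1$ to the Shtarkov integral. Let $T$ consist of the remaining points; if there are none, we are done. By Lemma 3 and (7), it suffices to verify (6) for $X_\theta=\sum_i\{M_i(p_\theta)-\mathbb EM_i(p_\theta)\}$.

Take distinct $\theta,\theta'\in T$ and write $\theta'=\theta+\delta v$, with $\|v\|_2=1$ and $\delta\le2$. Upper smoothness at $\theta$ gives

$$
f_x(\theta')-f_x(\theta)\le\delta g^\top v+2L\delta,\qquad f_x(\theta-v)-f_x(\theta)\le-g^\top v+L.
$$

Let $Y$ be the outcome attaining $M(p_\theta)$. Eliminating $g$, we get

$$
M(p_\theta)-M(p_{\theta'})\le f_Y(\theta')-f_Y(\theta)\le\delta\{f_Y(\theta)-f_Y(\theta-v)+3L\}.
$$

Since $Y$ has density $p_\theta/\kappa_\theta$, we have $\mathbb Ee^{f_Y(\theta)-f_Y(\theta-v)}=\kappa_{\theta-v}/\kappa_\theta\le e$. Markov's inequality, together with the same argument with $\theta$ and $\theta'$ exchanged, gives

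$$
\Pr\big(|M(p_\theta)-M(p_{\theta'})|>\delta(3L+1+t)\big)\le2e^{-t}.
$$

Bernstein's inequality for centered sub-exponential variables now yields (6). ∎

### 4.2 Smoothness in the $\ell_1$-Norm

**Theorem 7 (Threshold at 3/2).** *Over $(s,1)$-smooth models,*

$$
\sup\mathrm{REG}_n^\star\asymp
\begin{cases}
\sqrt{n\ln d},&3/2<s\le2,\\[2pt]
\sqrt{n\ln d\,\ln(n/\ln d)},&s=3/2,\\[2pt]
n^{2-s}(\ln d)^{s-1},&1<s<3/2.
\end{cases}
$$

*Proof.* Lemmas 4 and 5 give the upper bounds. The three lower bounds are Lemma 10(i), Lemma 12 and Lemma 10(iii), respectively. ∎

Lemma 5 used smoothness from both sides. The next theorem shows that this is necessary.

**Theorem 8 (One-sided smoothness).** *Over $(s,1)$-upper smooth models,*

$$
\sup\mathrm{REG}_n^\star\asymp\sup\mathrm{REG}_n^{\rm Bayes}\asymp n^{1/s}(\ln d)^{1-1/s}.
$$

*Proof.* Combine $\mathrm{REG}_n^\star\le\mathrm{REG}_n^{\rm Bayes}$ with Theorem 2 and Lemma 13. ∎

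## 5 Implications and Discussions

### 5.1 Gap between Bayesian and Minimax Regret

Miyaguchi and Yamanishi proved that the Bayesian and unrestricted luckiness regrets differ under an $\ell_1$-penalty. Over the ball, their two worst-case rates nevertheless agree. Theorems 2 and 6 show that this agreement fails for every $s<2$. At $s=3/2$, for example, the Euclidean rates are $m^{4/7}\ln d$ and $m^{1/2}\ln d$.

Other failures of Bayesian prediction were found by Cesa-Bianchi and Lugosi (2001) and Ryabko (2016). Theorem 8 points the other way: in the largest of our classes, a uniform prior on sparse vectors has the optimal worst-case order.

### 5.2 Comparison to Entropy Bounds and Gaussian Models

Chaining bounds on regret go back to Opper and Haussler (1999) and Cesa-Bianchi and Lugosi (2001). Gaillard and Gerchinovitz (2015) gave a chaining algorithm for regression. These bounds use entropy in uniform metrics. Already for logistic regression with features in $\{\pm1\}^d$, that metric is comparable to the $\ell_1$-distance, in which $\mathcal H$ has entropy of order $d$. Decomposition (3) avoids such a cover by averaging over sparse points, none of which need be close to $\theta$.

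Mourtada (2023) characterized the minimax regret of the normal location model over arbitrary sets. For convex sets, an inequality of McMullen (1991) bounds that regret by the Gaussian width. Lemma 3 plays this role for general models. A related transport argument on the discrete cube is due to Augeri (2021).

### 5.3 Comparison to Stochastic Optimization

Feldman (2016) showed that uniform convergence over $\mathcal H$ can require $\Omega(d)$ samples for convex $\ell_1$-Lipschitz losses. His functions are maxima of linear forms indexed by a code. Appendix B uses smoothed versions of them at many scales at once.

Lemma 5 does not use normalization. By symmetrization, it bounds the expected uniform deviation of the empirical risk by $C\psi_s(m)/m$ for all $(s,1)$-smooth losses whose values and partial derivatives at the origin are bounded by $L$.

### 5.4 Origin of the Critical Rate

The differences $D_k$ come from multilevel Monte Carlo (Blanchet and Glynn, 2015). González, Guzmán and Paquette (2024) combined such differences with Maurey sampling to reduce the bias of gradients. The exponent $3/2$ is where the sampling bias $k^{1-s}$ meets the scale $k^{-1/2}$. The same balance occurs in plug-in estimation of power sums (Jiao et al., 2017).

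The factor $\sqrt{\ln m}$ arises because all levels share the $\ln(2d)$ nats in one sampled coordinate. This parallels priority encoding transmission (Albanese et al., 1996), where different messages must be recoverable from different numbers of packets. That idea underlies both Step 3 of Lemma 5 and the matching construction in Lemma 12.

## 6 Conclusion

We have determined the worst-case Bayesian and minimax regrets over high-dimensional $\ell_1$-balls for all smoothness exponents in $(1,2]$. The quadratic assumption of Miyaguchi and Yamanishi is the weakest on this scale under which priors attain $\sqrt{n\ln d}$. General predictors attain that rate for every $s>1$ in the Euclidean norm, and exactly for $s>3/2$ under two-sided $\ell_1$-smoothness.

**Limitation and future work.** We have not optimized the constants, and the one in Lemma 4 is exponential in $L$. The lower bounds assume $d\ge n^2$, so the transition to low dimensions is not covered. The minimax rates are attained by normalized maximum likelihood, which needs the horizon and for which we claim no efficient implementation.

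## Appendix A. Lower Bounds from Disjoint Bumps

Put $c_0=\min\{1/2,L/6\}$. Call a differentiable $h:\mathbb R^d\to\mathbb R$ *admissible* if, for all $\theta$ and $v$,

$$
|h(\theta)|\le c_0,\qquad\|\nabla h(\theta)\|_{q^*}\le c_0,\qquad\|\nabla h(\theta+v)-\nabla h(\theta)\|_{q^*}\le c_0\|v\|_q^{s-1}.
$$

Then $-\ln(1\pm h)$ is $(s,q)$-smooth. Indeed, over a distance $t\le2$ its gradient changes by at most $2c_0t^{s-1}+4c_0^2t\le Lt^{s-1}$.

A finite family $(h_b)_{b\in\mathcal B}$ of admissible functions therefore defines a smooth probability model on $\mathcal B\times\{\pm1\}$:

$$
p_\theta(b,y)=\frac{1+yh_b(\theta)}{2|\mathcal B|}. \tag{8}
$$

Let the outcomes $(b_i,y_i)$ be i.i.d. uniform. Jensen's inequality in (1), together with $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, gives

$$
\mathrm{REG}_n^\star\ge\mathbb E\sup_{\theta\in\mathcal H}\sum_iy_ih_{b_i}(\theta)-n\max_b\|h_b\|_\infty^2. \tag{9}
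$$

We also need an elementary estimate. If the $b_i$ are uniform on a set of $N\le n$ elements and $\Sigma_b=\sum_{i:b_i=b}y_i$, then

$$
\sum_b\mathbb E|\Sigma_b|\ge\tfrac12\sqrt{nN}. \tag{10}
$$

This follows from $\mathbb E\Sigma_b^2=n/N$, $\mathbb E\Sigma_b^4\le4(n/N)^2$ and Hölder's inequality $\mathbb E|\Sigma_b|\ge(\mathbb E\Sigma_b^2)^{3/2}(\mathbb E\Sigma_b^4)^{-1/2}$.

**Lemma 9 (Bumps).** *Let $1\le k\le n$ and $N=\lfloor k\ln d/4\rfloor$. There are a set $\mathcal U\subset\mathcal H$ of $2^N$ points and functions $\phi_u:\mathbb R^d\to[0,1]$, $u\in\mathcal U$, with disjoint supports and $\phi_u(u)=1$. Moreover, with $\epsilon=ck^{-a}$, the function $\epsilon\sum_u\sigma_u\phi_u$ is admissible whenever all $|\sigma_u|\le1$.*

*Proof.* Take $k$ disjoint blocks of $Q=\lfloor d/k\rfloor\ge\lfloor\sqrt d\rfloor$ coordinates. Consider the vectors with one entry $1/k$ in each block and zeros elsewhere. A greedy choice gives at least $Q^k/(2^kQ^{k/2})\ge2^N$ such vectors, any two of which differ in at least $k/2$ blocks. Keep $2^N$ of them.

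Put $\alpha=\max\{s,q\}$. The mutual $\ell_\alpha$-distances are at least $\rho=k^{1/\alpha-1}$, and $\rho^s=k^{-a}$.

Let $\phi=\eta^2$, where $\eta(\theta)=(1-\|\theta\|_\alpha^\alpha)_+$. Then $\nabla\phi=-2\alpha\eta F$, with $F(\theta)_j=\operatorname{sgn}(\theta_j)|\theta_j|^{\alpha-1}$. The function $\eta$ is 2-Lipschitz in $\ell_\alpha$ and vanishes outside the unit ball. Also,

$$
\|F(\theta)\|_{\alpha^*}=\|\theta\|_\alpha^{\alpha-1},\qquad\|F(\theta+v)-F(\theta)\|_{\alpha^*}\le2\|v\|_\alpha^{\alpha-1}.
$$

Hence $\|\nabla\phi\|_{\alpha^*}\le C$ and

$$
\|\nabla\phi(\theta+v)-\nabla\phi(\theta)\|_{\alpha^*}\le C\min\{1,\|v\|_\alpha^{\alpha-1}\}\le C\|v\|_\alpha^{s-1}.
$$

Since $q\le\alpha$, these bounds remain true with the norms $\|\cdot\|_q$ and $\|\cdot\|_{q^*}$.

Set $\phi_u(\theta)=\phi(3(\theta-u)/\rho)$. The supports are disjoint, so at most two terms of $\sum_u\sigma_u\phi_u$ matter at any two points. The gradient of this sum is thus bounded by $C/\rho$ and has Hölder constant at most $C\rho^{-s}$. Taking $\epsilon=c\rho^s$ completes the proof. ∎

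**Lemma 10.** *Each of the following holds for some $(s,q)$-smooth probability model.*

*(i) $\mathrm{REG}_n^\star\ge c\sqrt{n\ln d}$.*

*(ii) $\mathrm{REG}_n^{\rm Bayes}\ge c\,m^{1/(1+a)}\ln d$.*

*(iii) $\mathrm{REG}_n^\star\ge c\,m^{1-a}\ln d$.*

*Proof.* (i) This is the known bound for normal models (Miyaguchi and Yamanishi, 2018); we include a short argument. The normal location model with precision $L/2$ belongs to every class. Jensen's inequality under $\theta=0$ gives

$$
\mathrm{REG}_n^\star\ge\mathbb E\sup_{\theta\in\mathcal H}\big\{\sqrt{nL/2}\;\xi^\top\theta-nL\|\theta\|_2^2/4\big\}.
$$

Take $n$ blocks of $\lfloor d/n\rfloor$ coordinates, and put mass $1/n$ on the largest coordinate of $\xi$ in each block. This gives at least $c\sqrt{n\ln d}-L/4$.

(ii) Use Lemma 9 and model (8), with $\mathcal B=\mathcal U$ and $h_u=\epsilon\phi_u$. Any prior gives mass at most $2^{-N}$ to the support of some $\phi_u$. Consider $n$ repetitions of the outcome $(u,+1)$. Relative to the uniform distribution, the parameter $u$ has likelihood $(1+\epsilon)^n$. The mixture has likelihood at most $1+2^{-N}(1+\epsilon)^n$. The regret is therefore at least

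$$
\min\{N\ln2,\ n\ln(1+\epsilon)\}-\ln2.
$$

Take $k=\lfloor m^{1/(1+a)}\rfloor$.

(iii) Take $k=\lfloor m\rfloor$, so that $n/8\le N\le n$. Label the points of $\mathcal U$ as $u_w$, with $w\in\{\pm1\}^N$. In (8), let $\mathcal B=\{1,\dots,N\}$ and $h_b=\epsilon\sum_ww_b\phi_{u_w}$. Then $h_b(u_w)=\epsilon w_b$. Choose $w$ so that $w_b\Sigma_b=|\Sigma_b|$ for all $b$. By (9) and (10),

$$
\mathrm{REG}_n^\star\ge\tfrac12\epsilon\sqrt{nN}-n\epsilon^2\ge cn\epsilon\ge c\,m^{1-a}\ln d.\qquad∎
$$

## Appendix B. Lower Bounds from Soft Decoders

The remaining bounds concern $q=1$. We store many messages in a single point of $\mathcal H$ and read their bits with smooth functions. Suppose there are at most $(\ln d)/2$ messages, and that message $l$ has $k_l$ bits, where $1\le k_l\le m$. Index the bits by $\beta=(l,j)$ with $j\le k_l$.

**Lemma 11 (Soft decoders).** *There are $C^2$ functions $\Phi_{\beta,y}:\mathbb R^d\to[-3,3]$, for each bit $\beta=(l,j)$ and sign $y$, with the following properties.*

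*(i) Everywhere, $\|\nabla\Phi_{\beta,y}\|_\infty\le C$, the entries of $\nabla^2\Phi_{\beta,y}$ are at most $Ck_l$ in absolute value, and $v^\top\nabla^2\Phi_{\beta,y}\,v\ge-C\|v\|_1^2$ for all $v$.*

*(ii) For every array of signs $w=(w_\beta)$ there is $\theta_w\in\mathcal H$ such that, for all $\beta$,*

$$
\Phi_{\beta,w_\beta}(\theta_w)-\Phi_{\beta,-w_\beta}(\theta_w)\ge1/4.
$$

*Proof.* Hoeffding's inequality and a greedy choice give at least $e^{n/8}\ge2^m$ vectors in $\{\pm1\}^n$ with pairwise inner products at most $n/2$. For each message $l$, assign distinct such vectors $v^{l,\omega}$ to its possible values $\omega\in\{\pm1\}^{k_l}$.

Index coordinates by pairs $(t,z)$, where $t\le n$ and $z$ contains one sign $z_l$ for each message. This uses at most $n2^{(\ln d)/2}\le d$ coordinates, and the others are ignored. Define linear forms with coefficients in $[-1,1]$ by

$$
\lambda_{l,\omega}(\theta)=\sum_{t,z}v_t^{l,\omega}\,z_l\,\theta_{t,z}.
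$$

Fix a smooth $\chi:\mathbb R\to[-2,2]$ that equals the identity on $[-1,1]$ and has bounded first and second derivatives. Put

$$
\Phi_{(l,j),y}(\theta)=\frac1{4k_l}\ln\sum_{\omega:\,\omega_j=y}\exp\big\{4k_l\,\chi(\lambda_{l,\omega}(\theta))\big\}.
$$

This lies within $(\ln2)/4$ of the largest $\chi(\lambda_{l,\omega})$ in the sum. Its gradient is a weighted average of the vectors $\chi'\nabla\lambda_{l,\omega}$. Its Hessian is the same average of $\chi''\nabla\lambda_{l,\omega}\nabla\lambda_{l,\omega}^\top$, plus $4k_l$ times the covariance matrix of those vectors. This proves (i).

For (ii), let $w_l$ be the value of message $l$. For each $t$, let $\theta_w$ put mass $1/n$ on the coordinate $(t,z)$ with $z_l=v_t^{l,w_l}$ for all $l$. Then

$$
\lambda_{l,\omega}(\theta_w)=\langle v^{l,\omega},v^{l,w_l}\rangle/n,
$$

which equals $1$ for $\omega=w_l$ and lies in $[-1,1/2]$ otherwise. Hence $\Phi_{\beta,w_\beta}(\theta_w)\ge1$, while $\Phi_{\beta,-w_\beta}(\theta_w)\le1/2+(\ln2)/4<3/4$. ∎

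**Lemma 12 (The critical exponent).** *Some $(3/2,1)$-smooth probability model on a finite alphabet has*

$$
\mathrm{REG}_n^\star\ge c\sqrt{n\ln d\,\ln m}.
$$

*Proof.* Let $\mathcal K$ be the set of powers of two in $[\sqrt m,m]$, and put $J=|\mathcal K|\asymp\ln m$. Since $2J\le\log_2m+2\le\ln d$, the integer $R=\lfloor\ln d/(2J)\rfloor$ is at least $\ln d/(4J)$.

Apply Lemma 11 with $R$ messages of length $k$ for each $k\in\mathcal K$. Let $\mathcal B_k$ be the set of their $Rk\le n$ bits. In (8), take $\mathcal B=\prod_{k\in\mathcal K}\mathcal B_k$. For $b=(\beta_k)_{k\in\mathcal K}$, set

$$
h_b=c_1\sum_{k\in\mathcal K}k^{-1/2}\big(\Phi_{\beta_k,+1}-\Phi_{\beta_k,-1}\big).
$$

Both $|h_b|$ and $\|\nabla h_b\|_\infty$ are at most $Cc_1m^{-1/4}$. Over an $\ell_1$-distance $t$, the gradient changes by at most

$$
Cc_1\sum_{k\in\mathcal K}k^{-1/2}\min\{1,kt\}\le Cc_1\sqrt t,
$$

because the sum is geometric on each side of $k=1/t$. So $h_b$ is admissible for a small constant $c_1$ that does not depend on $J$.

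For $\beta\in\mathcal B_k$, let $\Sigma_\beta$ be the sum of $y_i$ over those rounds in which the $k$-component of $b_i$ is $\beta$. Choose $w$ with $w_\beta\Sigma_\beta=|\Sigma_\beta|$ for every bit. By Lemma 11(ii), the single point $\theta_w$ gains at all levels:

$$
\sum_iy_ih_{b_i}(\theta_w)\ge\frac{c_1}4\sum_{k\in\mathcal K}k^{-1/2}\sum_{\beta\in\mathcal B_k}|\Sigma_\beta|.
$$

By (10), the expectation is at least $(c_1/8)J\sqrt{nR}\ge c\sqrt{nJ\ln d}$. The term subtracted in (9) is at most $Cnm^{-1/2}=C\sqrt{n\ln d}$. For $m\ge m_0$, this is less than half of the gain. ∎

**Lemma 13 (One-sided smoothness).** *Some $(s,1)$-upper smooth probability model on a finite alphabet has*

$$
\mathrm{REG}_n^\star\ge c\,m^{1/s}\ln d.
$$

*Proof.* Apply Lemma 11 with $\lfloor(\ln d)/2\rfloor$ messages of a common length $k$, chosen below. There are $N\asymp k\ln d$ bits. Let $\epsilon=c_1k^{1-s}$. The alphabet consists of the pairs $(\beta,y)$ and one further outcome $0$, with probabilities

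$$
p_\theta(\beta,y)=\frac\epsilon{2N}e^{\tau\Phi_{\beta,y}(\theta)},\qquad p_\theta(0)=1-h(\theta),\qquad h(\theta)=\sum_{\beta,y}p_\theta(\beta,y).
$$

The loss of $(\beta,y)$ is $-\tau\Phi_{\beta,y}$ plus a constant. By the lower bound on the Hessian in Lemma 11(i), it is $(s,1)$-upper smooth for a small constant $0<\tau\le1/3$.

Next, $|h|$ and $\|\nabla h\|_\infty$ are at most $C\epsilon$. Over an $\ell_1$-distance $t$, the gradient of $h$ changes by at most $C\epsilon\min\{1,kt\}\le Cc_1t^{s-1}$. Hence $h$ is admissible for small $c_1$. The model is thus well defined, and the loss of outcome $0$ is smooth.

Draw $w$ uniformly, and draw $X^n$ i.i.d. from $p_{\theta_w}$. Let $\Sigma_\beta$ be the number of occurrences of $(\beta,+1)$ minus that of $(\beta,-1)$. By Lemma 11(ii),

$$
\mathbb E[w_\beta\Sigma_\beta\mid w]\ge cn\epsilon/N,\qquad\operatorname{Var}(\Sigma_\beta\mid w)\le Cn\epsilon/N.
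$$

By Chebyshev's inequality, the sign of $\Sigma_\beta$ fails to recover $w_\beta$ with probability at most $CN/(n\epsilon)\le Ck^s/m$. This is at most $1/4$ for $k=\lfloor c_2m^{1/s}\rfloor$, with a small constant $c_2$.

The bits of $w$ are independent, so Fano's inequality gives

$$
I(w;X^n)\ge\sum_\beta I(w_\beta;X^n)\ge cN.
$$

Finally, the worst-case regret of any predictor $Q$ is at least $\mathbb E\ln\{\prod_ip_{\theta_w}(X_i)/Q(X^n)\}\ge I(w;X^n)$. Since $N\asymp m^{1/s}\ln d$, the claim follows. ∎
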